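# Attention with a Bounded State: An Axiomatic Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online softmax, linear attention and top-$k$ attention can each be evaluated exactly in one pass, with a state whose size does not depend on the number of tokens. We ask which other attention mechanisms have this property.

We list axioms for such mechanisms and derive the form of their weights, in the spirit of Bellaard, Sakata, Smets and Duits, who classify semifield scale-spaces. We assume no semifield and no continuity in the keys.

On long random inputs, every order-invariant mechanism with a $d$-dimensional state is linear attention with at most $d$ features, apart from a vanishing fraction of the tokens. Under translation invariance the features are exponential polynomials. For log-concave scalar scores the exceptions are then confined to a stochastically bounded number of largest and smallest scores. So only the linear, logarithmic and tropical constructions occur.

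We deduce a dichotomy for sparse attention and a first-order classification of recurrent poolings. We also prove a stability theorem for approximate evaluation.

## 1 Introduction

An attention mechanism takes keys $x_1,\dots,x_n\in\mathbb R^p$, values $v_1,\dots,v_n$ and a query $q$, and returns

$$\sum_{i=1}^n w_i(x_1,\dots,x_n;q)\,v_i. \tag{1}$$

Its cost depends on whether (1) can be accumulated in one pass with a state of fixed size. This question arises in two settings. If the query comes first, the $x_i$ are scalar scores, and a bounded state is what permits kernels such as FlashAttention [2, 3]. If the query comes last, a bounded state replaces the key–value cache.

Three constructions are in use: online softmax [2], linear attention with a feature map [4–6], and retention of the top $k$ tokens. Hybrids of the last two are also used [7]. For the sparse normalizations sparsemax and entmax [8, 9], fast implementations make several passes [10]. The converse question is, to our knowledge, open: *does every mechanism with a bounded state come from these constructions?*

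Our axiomatic viewpoint is taken from [1]. There, the layers of a PDE-based network are derived from axioms. Linearity provides a kernel, a composition law and equivariance force it to be exponential, and the answer is read over the linear, logarithmic and tropical semifields. Our argument has a loosely similar outline, with the appending of tokens as the composition law. In our setting the semifields appear in the conclusion, and the main work is to separate their contributions within one mechanism.

### 1.1 Contributions

Theorem 1 shows that order invariance and a $d$-dimensional state force linear attention with $d$ fixed features on all but $o(n)$ of $n$ independent keys.

Theorem 2 is the main result. Under translation invariance it identifies the features and locates the exceptional tokens. Proposition 1 is its converse.

Theorem 3 is a non-asymptotic version of Theorem 1 for diffuse weights. It covers recurrent models that only approximate the mechanism.

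Theorems 1 and 2 concern typical long inputs. Example 1e shows that Theorem 2 cannot hold for all inputs.

### 1.2 Short Outline

Section 2 gives background, and Section 3 states the axioms. Section 4 derives the form of the weights. Section 5 contains applications and the stability theorem, which is proved in Appendix A. Section 6 concludes.

## 2 Background

### 2.1 Semifields & Streaming

A semifield is a field in which additive inverses are not required. The examples from [1] that concern us are the linear, logarithmic and tropical semifields, with additions

$$a+b,\qquad \tfrac1\lambda\ln(e^{\lambda a}+e^{\lambda b}),\qquad \max(a,b)\ \text{ or }\ \min(a,b).$$

These sums can be accumulated in any order. Their gradients are, up to normalization, uniform attention, softmax and hard attention.

An *exponential polynomial* is a real function on $\mathbb R^p$ that is a finite complex combination of terms $x^\beta e^{\lambda\cdot x}$, with *frequencies* $\lambda\in\mathbb C^p$. A stored sum $\sum_i v_i x_i^\beta e^{\lambda\cdot x_i}$ is a derivative of the Fourier–Laplace transform of the signal $\sum_i v_i\delta_{x_i}$. The tropical counterpart of this transform is the Legendre transform [1]. Applied to a set of scores, it records their extremes. We will show that a bounded state amounts to finitely many quantities of these two kinds.

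### 2.2 Related Work

**Streaming Attention.** Sufficient conditions for streaming an operation are given in [11]. Space bounds for softmax attention are studied in [12–14]. In [15], efficient recurrences are related to semiseparable masks, which describes the dependence on position. We study the dependence on the keys, for an arbitrary normalization.

**Characterizations of Softmax.** For positive normalized weights, the case $d=1$ of our rank condition is Luce's choice axiom [16]. With translation invariance it gives softmax. Mensch and Blondel [17] use associativity to single out the entropy among separable regularizers. Both results concern a single accumulator.

**Finite-Dimensional Statistics.** The closest classical results are the Pitman–Koopman–Darmois theorem and Dynkin's version for location families [18]. They start from a likelihood that is already a product over the sample. Rowland et al. [19] classify Bellman-closed statistics by means of translation-invariant function spaces, assuming that each statistic is an expectation. Here the additive structure has to be proved, and it can fail on some tokens.

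**Set Aggregation.** Sums [20], moments with extremes [21], and learned commutative monoids [22] are all used as poolings. The Borsuk–Ulam theorem is a known tool for bounding the dimension of continuous encodings [21, 23], and we use it in the same way. Our treatment of exceptional tokens borrows the idea of self-correction from program testing [24].

## 3 Bounded-State Attention

### 3.1 Axioms

Queries lie in a separable metric space $Q$. In the query-first setting, $p=1$ and $Q$ is a point. We write $(a,y)$ for the concatenation of two tuples of keys, and $|_a$ for restriction to the coordinates of $a$. For a space $E$ of functions we put $E|_a=\{(\varphi(a_1),\dots,\varphi(a_m)):\varphi\in E\}$.

**Definition 1 (Axioms).** Let $d\ge1$.

1. **Linearity.** For every $n$ the output is (1), where $v_i\in\mathbb R$ and $w(x;q)\in\mathbb R^n$ is Borel in $x$ and continuous in $q$.
2. **Permutation Equivariance.** Permuting the keys permutes the weights.
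3. **Bounded State.** For every $m$ and $a\in(\mathbb R^p)^m$ there is a continuous map $s_a:\mathbb R^m\to\mathbb R^d$ with the following property. If $s_a(v)=s_a(v')$, then the prefixes $(a,v)$ and $(a,v')$ give the same output for every common continuation, possibly empty, and every query.
4. **Translation Invariance.** Adding one vector to all keys leaves the weights unchanged.
5. **Scaling Equivariance.** For all $s>0$ and $q$ there is a $q'$ with $w(sx;q)=w(x;q')$ for all $x$.

Axiom 3 charges only for remembering the values, and allows all keys to be kept. It holds for any recurrent evaluation whose state is continuous in the values and which is not told the final length. Dot-product softmax attention satisfies Axioms 1, 2, 4 and 5. Mechanisms that are discontinuous in the query are included by taking $Q$ countable and discrete.

**Definition 2 (Regular Set).** Let $E$ be a space of functions on $\mathbb R^p$. A set $I$ of tokens is *$E$-regular* for the input $x$ if for every $q$ there is a $\varphi\in E$ with $w_i(x;q)=\varphi(x_i)$ for all $i\in I$.

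On a regular set the mechanism is linear attention, with a basis of $E$ as its feature map. The coefficients may depend on the query and on all keys, as a normalizing constant does.

### 3.2 Examples

**Example 1 (Mechanisms of Interest).** The following satisfy Axioms 1–4.

a) Softmax of scalar scores, $w_i\propto e^{\lambda x_i}$, with $d=1$.

b) Uniform attention on the maximal scores, with $d=1$.

c) Softmax restricted to the $k$ largest distinct scores, with $d=k$.

d) Centered linear attention. With $\bar x$ the mean key, take $w_i\propto\sum_{l\le d}e^{\omega_l\cdot(q+x_i-\bar x)}$, or take $w_i\propto P(q\cdot(x_i-\bar x))$ for a positive polynomial $P$. The second also satisfies Axiom 5.

e) Gap attention, with $d=2$. If a gap between consecutive scores exceeds half their range, attend uniformly to the scores above it. Otherwise attend uniformly to all. When such a gap splits a prefix, it lies in the unique such gap of that prefix. So it suffices to store two sums of values.

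**Proposition 1 (Sufficiency).** *Let $E$ be finite-dimensional. If all tokens always form an $E$-regular set, then Axiom 3 holds with $d=\dim E$. If $p=1$ and this is true after removing the $k$ largest and $k$ smallest scores, with ties broken by position, then it holds with $d=\dim E+2k$.*

*Proof.* Store $\sum_i\varphi(a_i)v_i$ for a basis of $E$. In the second case also store the values of the $2k$ extreme tokens of the prefix. A prefix token that is extreme in the whole input is among these. ∎

## 4 Consequences

Throughout this section we assume Axioms 1–3.

### 4.1 Bounded State becomes Bounded Rank

The Borsuk–Ulam theorem states that a continuous map from the sphere $S^d$ to $\mathbb R^d$ identifies a pair of antipodal points.

**Lemma 1 (Rank).** *For every $a$, the vectors $w(a,y;q)|_a$, over all continuations $y$ and queries $q$, span a space of dimension at most $d$.*

*Proof.* Otherwise the span contains a subspace of dimension $d+1$, and hence a unit vector $v$ with $s_a(v)=s_a(-v)$. Continuing with zero values shows that $v$ is orthogonal to every $w(a,y;q)|_a$. So $v$ is orthogonal to itself, a contradiction. ∎

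This is our only use of Axiom 3. We need a measurable version of the span.

**Definition 3 (Memory Space).** For $a\in(\mathbb R^p)^m$, let $V(a)\subseteq\mathbb R^m$ be the smallest subspace such that, for every $k\ge0$ and Lebesgue-almost every $y\in(\mathbb R^p)^k$, it contains $w(a,y;q)|_a$ for all $q$.

Let $(q_l)$ be dense in $Q$, let $\gamma_k$ be Gaussian measure on $(\mathbb R^p)^k$, and put $u=w(a,y;q_l)|_a$. Then $V(a)$ is the range of

$$\sum_{k,l}2^{-k-l}\int\frac{uu^\top}{1+|u|^2}\,d\gamma_k(y).$$

So $V(a)$ exists, and its orthogonal projector is Borel in $a$. It has the following properties.

- **(V1)** $w(a;q)\in V(a)$ and $\dim V(a)\le d$.
- **(V2)** $V$ is permutation equivariant.
- **(V3)** $V(a,y)|_a\subseteq V(a)$ for every $a$ and almost every $y$.
- **(V4)** $V(a+t)=V(a)$ under Axiom 4, and $V(sa)=V(a)$ under Axiom 5.

For (V3), let $c$ run through a basis of $V(a)^\perp$. By Fubini's theorem, $(c,0)\perp V(a,y)$ for almost every $y$. The other properties follow directly from Lemma 1 and the axioms.

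If the keys are independent and have a density, then (V2) and (V3) show that the inclusion in (V3) holds almost surely for every pair of nested finite sets of tokens. We use this without further mention.

### 4.2 Towards a Fixed Feature Map

Let $\mu$ be an absolutely continuous probability measure on $\mathbb R^p$. Let $X_1,X_2,\dots$ be independent with law $\mu$, and write $X_{\le n}=(X_1,\dots,X_n)$. The space $L^0(\mu)$ consists of the measurable functions modulo null sets.

We use the following *interpolation fact*: on a finite-dimensional subspace of $L^0(\mu)$, evaluation at $X_{\le m}$ is almost surely injective for large $m$. Indeed, a nonzero element of the current kernel is almost surely nonzero at some later key, and then the dimension of the kernel drops.

**Lemma 2 (Limit Features).** *There is a unique finite-dimensional $E_\mu\subseteq L^0(\mu)$ such that, for every $m$, almost surely*

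$$V(X_{\le n})|_{X_{\le m}}=E_\mu|_{X_{\le m}}\quad\text{for all large }n.$$

*Its dimension is at most $d$. If $\nu\ll\mu$, then $E_\mu\subseteq E_\nu$ in $L^0(\nu)$.*

*Proof.* Fix a tuple $a$. The spaces $V(a,X_{\le n})|_a$ almost surely decrease with $n$, so they stabilize. By (V2), the limit is invariant under finite permutations of the $X_i$. The Hewitt–Savage law [25] says that such a function of an i.i.d. sequence is almost surely constant. Call the constant $U(a)$. Its projector is an expectation of Borel projectors, and so is Borel in $a$.

The map $U$ is permutation equivariant. Putting independent samples from $\mu$ in front of $(X_i)$ does not change the law of the sequence. Hence

$$U(a,b)|_a=U(a)\quad\text{for }\mu^k\text{-almost every }b. \tag{2}$$

Let $r\le d$ be the largest dimension that $U(b)$ takes with positive $\mu^k$-probability, over all $k$. By (2) and Fubini we can fix $b$ with $\dim U(b)=r$ such that, for every $m$ and $\mu^m$-almost every $a$:

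- $\dim U(b,a)\le r$;
- $U(b,a)$ restricts onto $U(b)$, onto $U(a)$, and onto each $U(b,a_i)$.

For almost every single key $x$, the restriction $U(b,x)\to U(b)$ is then bijective. Write $(u,\varphi_u(x))$ for the preimage of $u$. This is linear in $u$ and measurable in $x$. The second property now gives

$$U(b,a)=\{(u,\varphi_u(a_1),\dots,\varphi_u(a_m)):u\in U(b)\}.$$

Thus $U(a)=E_\mu|_a$ almost everywhere, with $E_\mu=\{\varphi_u:u\in U(b)\}$. This proves existence.

Let $\nu\ll\mu$ and fix $a$. For some $k$, the set of $y\in(\mathbb R^p)^k$ with $V(a,y)|_a=U_\nu(a)$ has positive $\nu^k$-measure, and hence positive $\mu^k$-measure. Almost surely some block of $(X_i)$ lies in this set, so $U_\mu(a)\subseteq U_\nu(a)$. Applying the interpolation fact to $E_\mu+E_\nu\subseteq L^0(\nu)$ gives $E_\mu\subseteq E_\nu$. The same fact gives uniqueness. ∎

**Theorem 1 (Bounded State implies Linear Attention).** *Assume Axioms 1–3. For every $\delta>0$, with probability tending to one, the input $X_{\le n}$ has an $E_\mu$-regular set of at least $(1-\delta)n$ tokens.*

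*Proof.* Fix $m$. Call $j\in\{m+1,\dots,n\}$ *good* if $V(X_{\le n})$ and $E_\mu$ have the same restriction to $(X_{\le m},X_j)$. The probability that $j$ is not good is the same for all $j$, and it tends to zero by Lemma 2. By Markov's inequality, at least $(1-\delta)n$ tokens are good with probability tending to one.

Suppose that evaluation at $X_{\le m}$ is injective on $E_\mu$. For each good $j$, some $\varphi\in E_\mu$ agrees with $w(X_{\le n};q)$ on the tokens $1,\dots,m,j$. By injectivity, $\varphi$ does not depend on $j$. So the good tokens form a regular set. The probability of injectivity tends to one as $m\to\infty$. ∎

### 4.3 Invariance of the Features

From now on we also assume Axiom 4. Let $B_\delta$ be the open ball of radius $\delta$ about the origin. We call $\mu$ *admissible* if it is carried by a connected open set $\Omega$ on which its density is positive and continuous.

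The next lemma is a local form of Levi-Civita's classical theorem; see [26] for the global measurable version. We include a proof.

**Lemma 3 (Finitely Many Translates).** *Let $\varphi$ be measurable on $B_{2\delta}$. Suppose that the functions $\varphi(\cdot+t)$, $t\in B_\delta$, span a finite-dimensional space $H\subseteq L^0(B_\delta)$. Then $\varphi$ agrees almost everywhere near $0$ with an exponential polynomial.*

*Proof.* Write $\varphi(x+t)=\sum_jc_j(t)h_j(x)$ in a basis of $H$. Translation is continuous for convergence in measure, so the $c_j$ are continuous. By Fubini, for some $x\in B_\delta$ the identity holds for almost every $t$. So $\varphi$ has a continuous version near $0$. After shrinking $\delta$, we may assume that $H$ consists of continuous functions.

A finite-dimensional function space is closed under pointwise limits. Hence the mollifications of $\varphi$ lie in the subspace of smooth members of $H$, and so does their limit $\varphi$. Every derivative of $\varphi$ is a limit of difference quotients, and therefore lies in $H$ too.

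Let $\psi$ be a column of basis functions for the span of $\varphi$ and all its derivatives. Then $\partial_k\psi=M_k\psi$ for commuting constant matrices $M_k$. So $\psi(x)=\prod_ke^{x_kM_k}\psi(0)$, whose entries are exponential polynomials. ∎

**Lemma 4 (Universal Features).** *There is a translation-invariant space $E$ of exponential polynomials, with $\dim E\le d$, such that $E_\mu\subseteq E$ for every admissible $\mu$. Under Axiom 5, $E$ consists of polynomials of degree less than $d$.*

*Proof.* Let $E_\delta$ be the space of Lemma 2 for the uniform law on $B_\delta$. By that lemma and (V4),

$$\varphi\in E_\mu,\quad x_0+B_\delta\subseteq\Omega\quad\Longrightarrow\quad\varphi(x_0+\cdot)\in E_\delta. \tag{3}$$

By Lemma 3, each $\varphi\in E_\mu$ is an exponential polynomial near every point of $\Omega$. By analyticity and connectedness it is a single exponential polynomial on $\Omega$.

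In particular, the $E_\delta$ are spaces of exponential polynomials. By (3) they increase as $\delta$ decreases. Their dimensions are at most $d$, so they equal one space $E$ for all small $\delta$. Applying (3) to the uniform law on a small ball shows that $E$ is invariant under small translations, and hence under all translations. Then (3) gives $E_\mu\subseteq E$.

Under Axiom 5, dilations permute the spaces $E_\delta$, so they preserve $E$. The finite set of frequencies occurring in $E$ is then invariant under all positive scalings, so it contains no nonzero point. Finally, $E$ is closed under differentiation, and a polynomial of degree $k$ generates at least $k+1$ dimensions. ∎

### 4.4 Locating the Exceptions

For a tuple $a$ put $V^+(a)=V(a)+E|_a$. This space contains every *residual* $w(a;q)-\varphi|_a$ with $\varphi\in E$. It has dimension at most $D=2d$, it is unchanged by translating $a$, and it satisfies (V2) and (V3).

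**Definition 4 (Control).** A $D$-tuple of keys $y$ *controls* a key $z$ from a ball $B$ if every element of $V^+(z,y)$ that vanishes at those $y_i$ lying in $B$ also vanishes at $z$.

The members of $y$ outside $B$ matter, because their presence can shrink the memory space. In top-$k$ attention they are the larger scores that evict $z$.

**Lemma 5 (Many Controlling Tuples).** *There are $c,C>0$, depending only on $d$ and $p$, with the following property. Let $B=o+B_\rho$ and $|z-o|\le\rho$. Suppose that $\mu$ has density at least $g_0$ on $3B:=o+B_{3\rho}$. Let $n\ge2$ and $N=ng_0\rho^p$. With probability at least $1-Ce^{-cN}$, a sample of $n-1$ keys contains more than $cN$ disjoint tuples that control $z$ from $B$.*

*Proof.* Put $h=(z-o)/D$ and $r=\rho/(2D)$. Draw $\xi_i$ uniformly from $ih+B_r$, independently for $i=0,\dots,D$. On $V^+(\xi)$ the $D+1$ coordinates are linearly dependent. So some coordinate $j$ is a linear combination of the coordinates $i<j$, where an empty combination is zero.

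For some fixed $j$ this happens with probability at least $1/(D+1)$. The same bound holds conditionally on $\xi_j=\zeta$, for some $\zeta\in jh+B_r$. Now translate by $z-\zeta$, which does not change $V^+$. Then $\xi_j$ becomes $z$, and each other $\xi_i$ becomes a point $y_i$ with

$$|y_i-z-(i-j)h|<\rho/D.$$

Hence $y_i\in B$ for $i<j$, and $y_i\in3B$ for all $i$. It follows that a uniformly random tuple in $(3B)^D$ controls $z$ from $B$ with probability at least

$$\pi_0=\frac{(6D)^{-pD}}{D+1}.$$

We may generate each key by drawing it uniformly from $3B$ with probability $g_0\operatorname{vol}(3B)$, and from the remainder of $\mu$ otherwise. The number of uniform draws is binomial with mean of order $N$. Group these draws into disjoint $D$-tuples. Each tuple independently controls $z$ with probability at least $\pi_0$. Two Chernoff bounds prove the claim for large $N$, and enlarging $C$ covers the remaining $N$. ∎

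### 4.5 Explicit Form of the Weights

**Theorem 2 (Explicit Form).** *Assume Axioms 1–4. There is a translation-invariant space $E$ of exponential polynomials, with $\dim E\le d$, such that the following hold for $n$ independent keys from any admissible law $\mu$.*

*a) For every compact $\Omega_0\subset\Omega$, the tokens with keys in $\Omega_0$ form an $E$-regular set with probability tending to one.*

*b) If $p=1$ and $\mu$ is log-concave, then for every $k$*

$$\liminf_{n\to\infty}\mathbb P\big(\text{all but the $k$ largest and $k$ smallest scores form an $E$-regular set}\big)\ge1-Ce^{-ck},$$

*where $c,C>0$ depend only on $d$.*

*c) If $\mu$ is standard Gaussian, then the tokens with $|X_i|^2\le2\ln n-(p+4)\ln\ln n$ form an $E$-regular set with probability tending to one. The expected number of other tokens is $O((\ln n)^{p+1})$.*

*Under Axiom 5, $E$ consists of polynomials of degree less than $d$.*

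The examples show why the statement has this form. Softmax has $E=\operatorname{span}\{e^{\lambda x}\}$ and no exceptions. Top-$k$ attention has $E=\{0\}$ and $k$ exceptions. For scores uniform on $[0,1]\cup[9,10]$, gap attention is zero on one cluster and a positive constant on the other. So connectedness is needed, and no such theorem holds for all inputs.

*Proof.* Take $E$ from Lemma 4. Almost surely, a residual of the whole input restricts to an element of $V^+$ on every subtuple. So Definition 4 applies to residuals.

a) Choose $\rho,g_0>0$ such that the density is at least $g_0$ within distance $3\rho$ of $\Omega_0$. Apply Lemma 5 conditionally on each key $z\in\Omega_0$, with $o=z$. By a union bound there is a $\delta>0$ such that, with probability tending to one, each of these keys has more than $\delta n$ disjoint controlling tuples.

By Theorem 1 and Lemma 4, with probability tending to one there is also an $E$-regular set $I$ that omits at most $\delta n$ tokens. Each key in $\Omega_0$ then has a controlling tuple inside $I$. So a residual that vanishes on $I$ vanishes at every key in $\Omega_0$.

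b) Let $g$ be the density and put $T(z)=\mu((z,\infty))$. A log-concave density is bounded and unimodal, and its hazard rate $g/T$ is nondecreasing [27]. Define $\rho=\rho(z)$ by $T(z+2\rho)=T(z)/2$. Then $\rho$ is nonincreasing in $z$, and

$$\ln2=\int_z^{z+2\rho}\frac gT\le\frac{4\rho\,g(z+2\rho)}{T(z)}. \tag{4}$$

Let $B(z)=(z-2\rho,z)$, so that $3B(z)=(z-4\rho,z+2\rho)$. There is a $z_+\in\Omega$ such that, for $z\ge z_+$ in $\Omega$, the interval $3B(z)$ lies above the median and $g\ge g(z+2\rho)/2$ on it. If $\sup\Omega=\infty$, this holds because $3B(z)$ eventually lies beyond the mode and the median. Otherwise $3B(z)$ shrinks to the endpoint, near which $g$ is nonincreasing or has a positive limit.

By (4), Lemma 5 applies to $z$ and $B(z)$ with $N\ge nT(z)/12$. The variable $T(X_i)$ is uniform on $[0,1]$. So the expected number of keys $z\ge z_+$ that have $nT(z)\ge k/2$ and no controlling tuple is at most

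$$n\int_{k/(2n)}^\infty Ce^{-cnu/12}\,du=\frac{12C}{c}\,e^{-ck/24}.$$

The number of keys with $nT(z)<k/2$ is binomial with mean at most $k/2$. It exceeds $k$ with probability at most $e^{-k/6}$. Define $z_-$ and the corresponding two events for the lower tail in the same way.

Suppose that none of these four events occurs, and that the conclusion of a) holds for $\Omega_0=[z_-,z_+]$. Given $q$, take a residual that vanishes at the keys in $\Omega_0$. Visit the keys above $z_+$ in increasing order. When we reach $z$, the residual is known to vanish at all keys in $B(z)$. As long as $nT(z)\ge k/2$, it therefore vanishes at $z$. At most $k$ keys remain at the top. The lower tail is symmetric.

c) For $|z|\ge1$ put $\rho=1/|z|$. Let $B(z)$ be the open ball of radius $\rho$ centered at $(1-\rho/|z|)z$. Its points have norm less than $|z|$, and the points of $3B(z)$ have squared norm at most $|z|^2+8$. In the stated range, Lemma 5 therefore applies with

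$$N\ge c'\,n\,e^{-|z|^2/2}|z|^{-p}\ge c''(\ln n)^2.$$

With probability tending to one, all keys of norm at least one in that range have controlling tuples. Start from a) on the closed unit ball, and visit the keys in order of increasing norm as in b). The count of the other tokens follows from $\mathbb P(|X_1|>R)=O(R^{p-2}e^{-R^2/2})$. ∎

## 5 Applications

### 5.1 Sparse and Analytic Attention

**Corollary 1 (Sparsity Dichotomy).** *In the setting of Theorem 2b, with probability at least $1-Ce^{-ck}-o(1)$, the following holds for every query. Either at most $2k$ weights are nonzero, or at most $2k+d$ weights are zero.*

*Proof.* Let $r=\dim E$. If $r\ge1$, the determinant of a basis of $E$ at $r$ points is a nonzero analytic function. So almost surely no nonzero $\varphi\in E$ vanishes at $r$ of the keys. Now distinguish the cases $\varphi=0$ and $\varphi\ne0$ in Theorem 2b. ∎

Thus a normalization satisfying Axioms 1, 2 and 4 has no bounded state if its numbers of kept and discarded tokens both tend to infinity on some log-concave law. On uniform scores, $\alpha$-entmax with $\alpha>1$ keeps on the order of $n^{1/\alpha}$ tokens. Nucleus truncation keeps a fixed proper fraction. Both are excluded, as is every variant with such a sparsity pattern.

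**Corollary 2 (Analytic Mechanisms).** *Assume Axioms 1–4, and let each $w(\cdot\,;q)$ be real analytic. There is an $n_0$ such that, for $n\ge n_0$, all tokens form an $E$-regular set for every input at which evaluation is injective on $E$.*

*Proof.* Let $\varphi_1,\dots,\varphi_r$ be a basis of $E$. Consider the $n\times(r+1)$ matrix with rows $(w_i(x;q),\varphi_1(x_i),\dots,\varphi_r(x_i))$. By Lemmas 2 and 4, for large $n$ the determinant of its first $r+1$ rows vanishes, for all $q$, on a set of positive measure. So it vanishes identically. By Axiom 2, all minors of order $r+1$ vanish. Where the last $r$ columns are independent, they span the first. ∎

Softmax attention is analytic and satisfies Axioms 1, 2, 4 and 5. A bounded-state replacement that keeps these properties must therefore be polynomial linear attention on long generic inputs.

### 5.2 Recurrent Pooling

**Corollary 3 (Pooling).** *Let $F$ be a symmetric, locally Lipschitz function on finite tuples of reals, with $F(x+t)=F(x)+t$. Suppose that there are continuous maps $s_m:\mathbb R^m\to\mathbb R^d$ such that $F(a,y)$ is determined by $m$, $s_m(a)$ and $y$. Then Theorem 2 holds for $w=\nabla F$. If $F$ is also positively homogeneous, then $E$ consists of polynomials of degree less than $d$.*

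*Proof.* Put $w=0$ on the null set where $F$ is not differentiable. Then Axioms 1, 2 and 4 hold, and homogeneity gives Axiom 5. It remains to verify the conclusion of Lemma 1.

Suppose that $u_l=w(a,y_l)|_a$, $l=0,\dots,d$, are linearly independent. Uniformly over unit vectors $v$ in their span,

$$F(a+\varepsilon v,y_l)-F(a-\varepsilon v,y_l)=2\varepsilon\langle u_l,v\rangle+o(\varepsilon).$$

For small $\varepsilon$ these differences never all vanish. So $v\mapsto s_m(a+\varepsilon v)$ identifies no antipodal pair, which contradicts the Borsuk–Ulam theorem. ∎

To first order, and on the inputs of Theorem 2b, a homogeneous recurrent pooling is thus a combination of the first $d$ power sums and a few extreme order statistics. These are the two kinds of aggregator used in [21].

### 5.3 Approximate Evaluation

For diffuse weights, linear attention is also forced when the evaluation is inexact. The approximating model may use positions and the final length, and it need not be order invariant.

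**Theorem 3 (Stability).** *Fix $n\ge3$. Let $w$ satisfy Axioms 1 and 2 at length $n$, with $|w_i|\le L/n$. Suppose that a recurrent model computes (1) to within $\varepsilon$ for all values in $[-1,1]$, using a state in $\mathbb R^d$ that is continuous in the values and independent of the query. Let the keys be independent with any common law $\mu$, and let $q$ be an independent random query. Then there is a space $E\subseteq L^2(\mu)$ with $\dim E\le d$ and*

$$\mathbb E\min_{\varphi\in E}\frac1n\sum_{i=1}^n\big(nw_i-\varphi(X_i)\big)^2\le CL^2d\Big((\varepsilon/L)^{1/3}+n^{-1/6}\Big),$$

*where $C$ is an absolute constant.*

The proof is in Appendix A.

## 6 Conclusion

On typical long inputs, an order-invariant attention mechanism with a bounded state is linear attention with a sparse correction. Translation invariance makes the features exponential polynomials and moves the correction to the outermost keys. Scaling equivariance leaves only polynomials. For log-concave scalar scores, Theorem 2 and Proposition 1 match up to an event of arbitrarily small probability. The two parts of the answer are the linear–logarithmic and the tropical families of [1].

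### Further Research

Theorem 2 gives no rate in $n$, and we have no approximate version of it. We do not expect the exponents in Theorem 3 to be sharp. Mechanisms with positional decay do not satisfy Axiom 2. It would be interesting to classify them by combining our argument with the semiseparable structure of [15].

## Appendix A Proof of Stability

Put $u=nw/L\in[-1,1]^n$ and $e=\varepsilon/L$. We may assume $de^{1/3}\le1$, since otherwise $E=\{0\}$ suffices. Let

$$m=\big\lceil n\max(de^{2/3},n^{-1/3})\big\rceil,\qquad\eta=m/n.$$

Write $\langle\cdot,\cdot\rangle_m$ for the Euclidean inner product on $\mathbb R^m$ divided by $m$. Write $\Lambda(\cdot)$ for the sum of the $d$ largest singular values of an operator.

**Step 1: approximate rank.** Fix a prefix $a$ of length $m$. Let $\mathcal U$ be the closure of the set of vectors $u(a,y;q)|_a$. We claim that $\mathcal U$ lies within $\|\cdot\|_m$-distance $\delta$ of a subspace of dimension at most $d$, where

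$$\delta^2\le(d+1)^2e/\eta. \tag{5}$$

We may assume that $\mathcal U$ spans more than $d$ dimensions. Choose $u^0,\dots,u^d\in\mathcal U$ spanning a parallelepiped of maximal volume. Let $\delta$ be the least distance from one of them to the span of the others. By maximality, all of $\mathcal U$ lies within $\delta$ of that span.

Apply the Borsuk–Ulam theorem on the sphere $\|b\|_1=1$. It gives a vector $v=\sum_lb_lu^l\in[-1,1]^m$ such that $v$ and $-v$ produce the same state. Continuing with zero values shows that $\eta|\langle f,v\rangle_m|\le e$ for all $f\in\mathcal U$. Hence $\|v\|_m^2\le e/\eta$. On the other hand, $\|v\|_m\ge\delta\|b\|_\infty\ge\delta/(d+1)$. This proves (5).

Let $M=\frac1m\mathbb E[(u_iu_j)_{i,j\le m}\mid X_{\le m}]$. By (5),

$$\mathbb Eu_1^2=\mathbb E\operatorname{tr}M\le\mathbb E\Lambda(M)+(d+1)^2e/\eta. \tag{6}$$

**Step 2: a fixed kernel.** Define $K(x,x')=\mathbb E[u_1u_2\mid X_1=x,X_2=x']$. It is symmetric and bounded by one. Let $\widehat K$ be the $m\times m$ matrix with entries $K(X_i,X_j)/m$ off the diagonal and zeros on it.

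For a symmetric function of $N$ i.i.d. variables, the conditional expectation given $k$ of them has at most $k/N$ times its variance. This follows from Hoeffding's decomposition [28], because $\binom kj\le\frac kN\binom Nj$ for $j\ge1$. Apply this to the query average of $u_iu_j$, with $X_i$ and $X_j$ fixed. Including the diagonal, we get $\mathbb E\|M-\widehat K\|_F^2\le\eta+1/m$. Hence

$$\mathbb E\Lambda(M)\le\mathbb E\Lambda(\widehat K)+\sqrt{d(\eta+1/m)}. \tag{7}$$

**Step 3: comparison of spectra.** We argue as in [29]. Regard $K$ as an operator on $L^2(\mu)$, and define $S:L^2(\mu)\to\mathbb R^m$ by $(Sf)_i=m^{-1/2}(Kf)(X_i)$.

The operator $S^*S$ is an average of $m$ independent operators with mean $K^2$ and Hilbert–Schmidt norm at most one. So $\mathbb E\|S^*S-K^2\|\le m^{-1/2}$. Given $X_i$ and $X_j$, the entry $m(\widehat K^2)_{ij}$ is a sample mean for $m(SS^*)_{ij}$ with at most two terms omitted. So $\mathbb E\|\widehat K^2-SS^*\|_F\le3m^{-1/2}$.

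The operators $S^*S$ and $SS^*$ have the same nonzero eigenvalues. Weyl's inequality, followed by taking square roots, gives

$$\mathbb E\Lambda(\widehat K)\le\Lambda(K)+2dm^{-1/4}. \tag{8}$$

**Step 4: the features.** Let $\tau=n^{-1/4}$. Among the $d$ eigenvalues of $K$ of largest modulus, keep those $\lambda_l$ with $|\lambda_l|>\tau$. Let $E$ be the span of corresponding orthonormal eigenfunctions $\varphi_l$. Put $b_l=\frac1n\sum_iu_i\varphi_l(X_i)$. Then

$$\mathbb Eb_l^2=\tfrac1n\mathbb E\big[u_1^2\varphi_l(X_1)^2\big]+\big(1-\tfrac1n\big)\lambda_l.$$

This shows that $\lambda_l\ge-1/(n-1)\ge-\tau$, so the kept eigenvalues are positive. It also gives $\mathbb E|b|^2\ge\Lambda(K)-d\tau-d/n$.

Let $G$ be the Gram matrix of the vectors $\varphi_l|_{X_{\le n}}$ in $\langle\cdot,\cdot\rangle_n$, and let $P$ be the orthogonal projection onto their span. Bessel's inequality gives $\sum_l\varphi_l^2\le\tau^{-2}$, so $\mathbb E\|G-I\|_F^2\le d/(n\tau^2)$. Moreover,

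$$|b|^2\le\|G\|\,\|Pu\|_n^2\le\|Pu\|_n^2+\|G-I\|.$$

Therefore $\mathbb E\|Pu\|_n^2\ge\Lambda(K)-3dn^{-1/4}$. Combining this with (6)–(8) yields

$$\mathbb E\|u-Pu\|_n^2\le\frac{(d+1)^2e}{\eta}+\sqrt{d(\eta+1/m)}+5dm^{-1/4}.$$

By the choice of $m$, the right side is $O\big(d(e^{1/3}+n^{-1/6})\big)$. Multiplying by $L^2$ proves Theorem 3. ∎
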